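# Controlling the False Discovery Rate of a Dense Causal Network Is Exponentially Easier than Testing Its Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to control the false discovery rate (FDR) of a learned causal network is to give each edge a p-value and then correct for multiple testing. We prove that this design can waste exponentially many samples. Take any directed acyclic graph (DAG) on $N$ vertices with edge density bounded below, and give it independent Gaussian weights of order $N^{-1/2}$. Unless the sample size is exponential in $N$, the PC algorithm and its FDR versions miss almost all edges, and every valid edge test is close to powerless on almost all edges. Yet $O(N)$ samples suffice to find almost all edges with a procedure that controls the FDR for every Gaussian DAG, without faithfulness.

The positive result extends to sparse networks. For well-conditioned networks with random weights, in-degree at most $k$, and large average degree comparable to the maximum degree, the procedure needs $O(k\log(eN/k))$ samples. This rate is optimal even when the causal order is known. The procedure tolerates weak hidden confounding, and it also recovers directions when vertices share few children. These results rest on a structural theorem: every DAG that approximately fits a typical distribution contains almost all of the true edges.

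**Keywords:** Bayesian networks, false discovery rate, PC algorithm, faithfulness, sample complexity

## 1. Introduction

When a graphical model is fitted to gene expression or brain imaging data, its edges are read as scientific findings. The researcher wants most reported edges to be real and most real edges to be reported. The FDR (Benjamini and Hochberg, 1995) formalizes the first requirement. This paper asks how much data is needed to meet both.

Li and Wang (2009) built FDR control into the PC algorithm (Spirtes et al., 2001). Their $\mathrm{PC}_{\mathrm{fdr}}$-skeleton algorithm records the largest p-value found for each pair of vertices and applies a step-up rule to these maxima. They proved asymptotic control for a fixed faithful network, and left growing networks and edge directions open.

Other constraint-based methods also judge edges one at a time. Tsamardinos and Brown (2008) use maximum p-values for local learning. Strobl et al. (2019) extend them to directions, assuming that type II errors do not occur. Bortolato and Roma (2026) obtain finite-sample skeleton control without faithfulness from edge e-values and an exhaustive search. Jahn et al. (2026) control an error rate that accounts for directions, under bounded degree and a weak form of faithfulness. The standard high-dimensional *power* guarantee, however, requires strong faithfulness (Kalisch and Bühlmann, 2007). Uhler et al. (2013) showed that this condition often fails. Since one nearly cancelled edge is enough to violate it, their result does not determine how many edges can be reliably discovered.

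Score-based methods examine whole graphs. The analysis of van de Geer and Bühlmann (2013) avoids strong faithfulness by assuming that, in every ordering of the variables, the fitted DAG is sparse and most of its coefficients are large. Gao et al. (2022) obtain the optimal rate $k\log(N/k)$ when the noise variances are known to be equal. Confidence sets have been constructed for orderings in identifiable models (Wang et al., 2023) and, asymptotically, for equivalence classes (Kang et al., 2026). These results do not give finite-sample FDR control with high power in general Gaussian networks of large degree.

In this paper we prove three main results.

1. For typical weights, every DAG within Kullback–Leibler divergence $cN$ of the truth contains almost all true edges (Theorem 2). The constant $c$ depends on neither the degree nor $N$.
2. FDR control with power close to one is therefore possible at the sample size that would be needed with a known causal order (Theorem 3 and Proposition 1).
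3. On every dense DAG, procedures built on valid edge p-values need exponentially more samples, and so does $\mathrm{PC}_{\mathrm{fdr}}$ (Theorem 5).

Section 2 presents the procedure, its guarantees and its computational cost. Section 3 compares it with edgewise testing. Section 4 discusses limitations. The proofs are in Appendix A, and the standard facts they use are stated in Appendix B.

## 2. Controlling FDR without Edge p-Values

We first fix the model and recall the edgewise approach. We then describe the procedure and analyze it.

### 2.1 Notations and Preliminaries

| Symbol | Meaning |
|---|---|
| $N,\ m$ | numbers of vertices and of i.i.d. observations |
| $G,\ H$ | the true DAG and a candidate DAG, also used for their edge sets |
| $\mathrm{pa}(b),\ \mathrm{ch}(b)$ | parents and children of $b$ in $G$ |
| $s,\ d=s/N$ | number of true edges and average in-degree |
| $\chi$ | largest number of common children of two distinct vertices of $G$ |
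| $v(b\mid S)$ | conditional variance of $X_b$ given $X_S$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm |

The observations follow
$$X=BX+\xi+\zeta , \tag{1}$$
where $B_{ba}\ne0$ exactly when $a\to b$ is in $G$. The noises $\xi_b\sim N(0,\omega_b)$ are independent, with unknown $\omega_b>0$. The vector $\zeta$ represents hidden confounding. It is Gaussian and independent of $\xi$, with arbitrary mean and covariance.

The user specifies $k\in\{1,\dots,N-1\}$ and $\gamma\ge0$ such that the following holds.

**(A1)** All in-degrees are at most $k$, and $N^{-1}\sum_b\mathrm{Var}(\zeta_b)/\omega_b\le\gamma$.

The choice $k=N-1$ imposes no sparsity, and $\gamma=0$ means no confounding.

The FDR of a reported edge set $R$ is $E[\,|R\setminus G|/\max(|R|,1)\,]$. In *skeleton mode*, edges are unordered pairs. In *directed mode* they are arrows, and a reversed arrow counts as false. The target level is $q\in(0,1)$.

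### 2.2 PC Algorithm and Edge p-Values

The PC-skeleton algorithm tests each remaining pair $a,b$ given subsets of the current neighbors of $a$. It deletes the pair when a test is not significant. The $\mathrm{PC}_{\mathrm{fdr}}$-skeleton algorithm and its heuristic version $\mathrm{PC}_{\mathrm{fdr}*}$ use the same search with a data-dependent threshold that never exceeds $q$. At any level up to $1/2$, all three therefore have the following property.

**(P)** If $a,b$ are adjacent in the output, then their p-value is at most $1/2$ given every subset of the other output neighbors of $a$.

More generally, call a statistic $p_{ab}$ a *valid edge p-value* if $P(p_{ab}\le\alpha)\le\alpha$ for all $\alpha$ whenever the Gaussian distribution is faithful to a DAG of in-degree at most $k$ in which $a,b$ are not adjacent. It may be any function of the whole data set. The maximum p-value from an exhaustive search is an example, as is the reciprocal of an edge e-value.

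### 2.3 FDR Control with Plausible DAGs

Let $\hat v(b\mid S)$ be the residual sum of squares from regressing $X_b$ on $X_S$ and an intercept, divided by $m-1-|S|$. Define the score
$$\hat\ell(H)=\frac1N\sum_b\log\hat v(b\mid\mathrm{pa}_H(b)).$$
Put $n_k=\sum_{j\le k}\binom{N-1}{j}$. For $m\ge k+2$, let $r>0$ solve
$$r-1+e^{-r}=\frac{2\log(4N^2n_k/q)}{m-k-1}. \tag{2}$$
Among the DAGs of in-degree at most $k$, call $H$ *plausible* if its score is within $2r+\gamma$ of the minimum.

> **Algorithm 1**
>
> **Input:** the data, $q$, $k$, $\gamma$ and the mode.
>
> 1. Let $R$ be the edge set of a plausible DAG with the fewest edges.
> 2. While some plausible $H$ has $|R\setminus H|>q|R|/2$, replace $R$ by $R\cap H$.
> 3. Output $R$.

An edgewise method drops an edge when some plausible DAG omits it, and a different DAG may be used for each edge. Algorithm 1 intervenes only when a *single* plausible DAG omits many reported edges.

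Bounding false discoveries through a confidence set is an established idea (Genovese and Wasserman, 2006; Goeman and Solari, 2011). The benefit of requiring one nuisance explanation for all hypotheses appears in the sensitivity analysis of Fogarty and Small (2016). What is new here is the analysis of power.

### 2.4 Finite-Sample Performance

Validity is elementary and holds for all weights.

**Theorem 1** *Assuming (A1) and $m\ge k+2$, the FDR of Algorithm 1 is at most $q$ in either mode.*

The algorithm is unchanged when variables are shifted or rescaled. To study power, we may therefore choose units in which every $\omega_b=1$. The algorithm does not know these units. Fix a constant $K\ge2$ and assume:

**(A2)** The maximum degree of $G$ is at most $Kd$.

**(A3)** The edge weights $B_e$ are independent. Each $\sqrt d\,B_e$ has mean zero, fourth moment at most $K$, and a density bounded by $K$.

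The scale $d^{-1/2}$ keeps the total squared weight entering an average vertex of order one. Put
$$A=\mathrm{Id}-B,\qquad\Theta=A^{\top}A,\qquad\Sigma=\Theta^{-1},$$
and let $\mathcal K$ be the event that all eigenvalues of $\Theta$ lie in $[1/K,K]$.

Let $\ell_0(H)$ be the population score under the covariance $\Sigma$. Then $\ell_0(G)=0$, and $N\ell_0(H)/2$ is the Kullback–Leibler divergence from $N(0,\Sigma)$ to the model $H$.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $K$ and $\varepsilon$, with the following property. Assume (A2), (A3) and $d\ge C$. With probability at least $P(\mathcal K)-\varepsilon$, every DAG $H$ with $\ell_0(H)\le c$ satisfies:*

*(a) The skeleton of $H$ contains at least $(1-\varepsilon)s$ true edges.*

*(b) If $\chi|H|\le cd^2N$, then $H$ contains at least $(1-\varepsilon)s$ true edges with their true directions.*

Part (a) places no restriction on short cycles in $G$ or on the number of edges of $H$. Some restriction is necessary in part (b), since a complete DAG fits exactly in any order.

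**Theorem 3** *For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $K,\varepsilon,q$, with the following property. Assume (A1)–(A3), $d\ge C$, $\gamma\le c$ and*
$$m\ge Ck\log(eN/k).$$
*With probability at least $P(\mathcal K)-\varepsilon$, Algorithm 1 in skeleton mode reports at least $(1-\varepsilon)s$ true edges. If $k\chi\le cd^2$, the same holds in directed mode.*

When $k$ is of order $d$, the condition for directions says that two vertices share at most a small multiple of $d$ children. The tolerated confounding does not shrink as $d$ grows, although the individual weights do.

The sample size has the optimal order.

**Proposition 1** *Take $N/2$ known roots and $N/2$ known sinks, and let $k\le N/64$. Each sink independently receives $k$ uniformly chosen parents, with independent $N(0,1/k)$ weights, and $\zeta=0$. Suppose that, with probability at least $1/2$, a procedure finds at least half of the edges with false discovery proportion at most $1/2$. Then*
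$$m\ge\frac k2\log\frac{N}{32k}-1.$$
*If $k\ge\log N$, these networks satisfy (A1)–(A3) and $\mathcal K$, for an absolute $K$, with probability tending to one.*

### 2.5 Computational Complexity

Both $\hat\ell(H)$ and $|R\cap H|$ are sums over vertices of functions of parent sets. Add a counter for $|R\cap H|$ to the usual dynamic program over vertex subsets (Silander and Myllymäki, 2006). This gives the best score for each value of the counter, and the same method handles $|H|$. Step 2 repeats at most $N^2$ times. Algorithm 1 thus runs in time $2^N\mathrm{poly}(N,m)$.

For weakly coupled networks without confounding, there is a polynomial-time alternative. It ranks full partial correlations, as in Schäfer and Strimmer (2005), but its guarantee concerns the DAG skeleton.

> **Algorithm 2**
>
> **Input:** the data and $q$.
>
> 1. Put $r_0=\big(\sqrt N+\sqrt{2\log(4N/q)}\big)/\sqrt{m-1}$. If $r_0\ge1$, report nothing.
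> 2. Rescale the variables so that the inverse sample covariance $\hat\Theta$ has unit diagonal.
> 3. Put $w=3r_0\Vert\hat\Theta\Vert$ and $u=\Vert\hat\Theta-\mathrm{Id}\Vert+w$. If $u>1/2$, report nothing.
> 4. Sort the values $|\hat\Theta_{ab}|$, $a<b$, as $\rho_1\ge\rho_2\ge\cdots$. Report the first $j$ pairs, for the largest $j$ with $j\rho_j^2\ge2N(2u^2+w)^2/q$. If there is no such $j$, report nothing.

**Theorem 4** *Algorithm 2 has skeleton FDR at most $q$ for every Gaussian DAG without confounding. Moreover, given $K$, $q$ and $\varepsilon\in(0,1/4]$, there are $\beta_0,C>0$ with the following property. Suppose that $\Vert B\Vert\le\beta\le\beta_0$, that at least $(1-\varepsilon)s$ weights have magnitude at least $\beta/(K\sqrt d)$, and that $m\ge CN/\beta^4$. Then at least $(1-2\varepsilon)s$ true edges are reported with probability at least $1-1/N$.*

## 3. Comparison on Dense Networks

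Suppose the vertices are divided into modules of size $D$, with no edges between modules. The modules need not be known. The case $D=N$ allows an arbitrary DAG, while $D\ll N$ gives a sparse network with dense parts.

**Theorem 5** *Fix $p,\theta>0$ and $\varepsilon,q\in(0,1)$. There are $c,C>0$ with the following property. Let $G$ be any DAG with modules of size $D\ge C$ and with $s\ge pND$ edges. Give it independent $N(0,\theta^2/D)$ weights, and take $\omega_b=1$, $\zeta=0$, $\gamma=0$ and $k=D-1$.*

*(a) Let $17D\le m\le e^{cD}$. Run $\mathrm{PC}$, $\mathrm{PC}_{\mathrm{fdr}}$ or $\mathrm{PC}_{\mathrm{fdr}*}$ with partial-correlation $t$-tests or Fisher $z$-tests, at any level up to $1/2$. The expected number of true edges retained is at most $\varepsilon s$.*

*(b) Let $m\le e^{cD}$. For any valid edge p-values and any $\alpha\in(0,1)$,*
$$E\,\#\{e\in G:p_e\le\alpha\}\le(\alpha+\varepsilon)s .$$

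*(c) Let $N\le e^{cD}$ and $m\ge CD\log(eN/D)$. With probability at least $1-\varepsilon$, Algorithm 1 in skeleton mode reports at least $(1-\varepsilon)s$ true edges.*

Part (b) says that, on the true edges, valid p-values perform little better than uniform random numbers. The Benjamini–Hochberg and Benjamini–Yekutieli rules never reject a p-value above $q$. Their power is therefore at most $q+\varepsilon$, whichever valid tests they use. The same bound applies to the e-value version and to every procedure with family-wise error rate at most $q$.

These distributions are faithful with probability one, so Li and Wang's limit theorem on power applies to each fixed network. Part (a) shows that the limit does not set in before exponentially many observations, however the level is tuned within $(0,1/2]$.

For $D=N$, the comparison is $O(N)$ observations against $e^{cN}$. If $\theta$ is a small enough constant, Theorem 4 applies with high probability, with $\beta=3\theta$ and $K=3/(\varepsilon\sqrt p)$. The exponential saving in data is then achieved in polynomial time.

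To reconcile (b) and (c), note that almost every true edge is absent from some statistically indistinguishable network. If that network were the truth, Algorithm 1 would probably report the edge falsely. But no such network lacks many of the reported edges, so the proportion of errors stays small in all of them.

## 4. Conclusions and Discussions

Edge p-values are a natural route to FDR control, but they demand much more than the criterion requires. On dense Gaussian networks the extra demand costs exponentially many samples. Working directly with the proportion of errors gives finite-sample control and optimal sample size, with no faithfulness assumption.

The results have limits. They concern linear Gaussian models. The power guarantee for Algorithm 1 requires random weights, bounded conditioning and a sufficiently large average degree. The constants have not been optimized, and we report no experiments, so edgewise methods may well be preferable on small networks of low degree. The two approaches can be combined, since the union of two outputs with FDR at most $q/2$ has FDR at most $q$. Whether Theorem 3 can be attained in polynomial time in general remains open.

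## Appendix A. Proof of Theorems

Facts (F1)–(F4) are stated in Appendix B.

### A.1 Validity

**Proof of Theorem 1.** Since $X$ is jointly Gaussian, $\hat v(b\mid S)/v(b\mid S)$ has law $\chi^2_\nu/\nu$ with $\nu=m-1-|S|$. Let $\mathcal A$ be the event that
$$|\log\hat v(b\mid S)-\log v(b\mid S)|\le r\quad\text{for all }b\text{ and all }S\not\ni b\text{ with }|S|\le k .$$
By (F1), (2) and a union bound, $P(\mathcal A)\ge1-q/(2N)$.

Let $\ell$ be the population score under (1). The structural equation for $b$ gives $v(b\mid\mathrm{pa}(b))\le\omega_b+\mathrm{Var}(\zeta_b)$. Hence
$$N\ell(G)\le\sum_b\log\omega_b+N\gamma .$$
For any DAG $H$, conditioning on all predecessors in a topological order can only reduce variances. Since $\det(\mathrm{Id}-B)=1$,
$$N\ell(H)\ge\log\det\mathrm{Cov}(X)\ge\sum_b\log\omega_b .$$
Thus $\ell(G)\le\ell(H)+\gamma$, and $G$ is plausible on $\mathcal A$. The stopping rule then gives $|R\setminus G|\le q|R|/2$. The FDR is at most $q/2+q/(2N)\le q$. ∎

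### A.2 Every Fitting DAG Contains Most True Edges

Write $\sigma=d^{-1/2}$, so that $N=\sigma^2s$. Let $A_a$ be column $a$ of $A$. The columns are independent.

For a pair $e=\{a,a'\}$ and a set $T$ disjoint from it, define
$$Y_e(T)=\Theta_{aa'}-\Theta_{aT}\Theta_{TT}^{-1}\Theta_{Ta'}=A_a^{\top}\Pi_TA_{a'},$$
where $\Pi_T$ projects onto the orthogonal complement of the columns indexed by $T$. This is the $(a,a')$ entry of the inverse covariance of the variables outside $T$.

Let $n_e(T)$ count the common children of $a,a'$ outside $T$, and put
$$u_e(T)=\max\{\sigma^2\,1[a,a'\text{ adjacent in }G],\ \sigma^4n_e(T)\}.$$
The first lemma says that $Y_e^2$ is rarely much smaller than $u_e$.

**Lemma 1** *If $u_e(T)>0$ and $0<t\le1$, then*
$$P\big(\mathcal K,\ |Y_e(T)|\le t\sqrt{u_e(T)}\big)\le C_K(\sqrt t+\sigma^2),$$
*where $C_K$ depends only on $K$.*

**Proof.** Write $\Pi=\Pi_T$. For $b\notin T$, row $b$ of $A^{-1}$ is orthogonal to the columns indexed by $T$. Its $b$th entry is 1, and its squared norm is $\Sigma_{bb}$. Hence, on $\mathcal K$,
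$$\Pi_{bb}\ge1/\Sigma_{bb}\ge1/K\quad\text{for all }b\notin T .$$
Condition on values of the columns in $T$ for which all these diagonal entries are at least $1/K$. We make no further use of $\mathcal K$.

Put $z=\Pi A_{a'}$. Then $Y_e(T)=z_a-\sum_{b\in\mathrm{ch}(a)}B_{ba}z_b$. By (F3), its density given $z$ is at most
$$\frac{\sqrt2K}{\sigma\Vert z_{\mathrm{ch}(a)}\Vert}. \tag{3}$$

Suppose first that the pair is adjacent and $u_e=\sigma^2$. Name the vertices so that $a\to a'$. The coordinate $z_{a'}=\Pi_{a'a'}-\sum_b\Pi_{a'b}B_{ba'}$ has mean at least $1/K$ and variance at most $\sqrt K\sigma^2$. By Chebyshev's inequality, it is at least $1/(2K)$ except with probability $4K^{5/2}\sigma^2$. When it is, (3) bounds the conditional probability of $|Y_e|\le t\sigma$ by $6K^2t$.

Otherwise $u_e=\sigma^4n$ with $n=n_e(T)\ge1$. For each common child $b\notin T$, the coordinate $z_b$ contains the independent summand $-\Pi_{bb}B_{ba'}$. Thus $P(|z_b|\le\sigma\sqrt t)\le2K^2\sqrt t$. By Markov's inequality, at least half of these $n$ coordinates exceed $\sigma\sqrt t$ in magnitude, except with probability $4K^2\sqrt t$. In that case $\Vert z_{\mathrm{ch}(a)}\Vert\ge\sigma\sqrt{tn/2}$. Then (3) bounds the conditional probability of $|Y_e|\le t\sigma^2\sqrt n$ by $4K\sqrt t$. ∎

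For an ordering $\pi$ of the vertices, define $Y_e^\pi$, $n_e^\pi$ and $u_e^\pi$ by taking $T$ to be the set of vertices after both endpoints of $e$. Only pairs at distance at most two in the skeleton of $G$ can have $u_e^\pi>0$. Let $Y^\pi$ be the vector of the $Y_e^\pi$ over pairs at distance at most two.

The next lemma is a standard Cholesky perturbation bound.

**Lemma 2** *If $B$ and $B'$ both satisfy $\mathcal K$, then $\Vert Y^\pi(B)-Y^\pi(B')\Vert\le4K^3\Vert B-B'\Vert_F$.*

**Proof.** In the order $\pi$, write $\Theta=M^{\top}M$ with $M$ lower triangular and with positive diagonal. For $a$ before $b$, we have $Y_{ab}^\pi=M_{bb}M_{ba}$.

Along the segment from $\Theta$ to $\Theta'$, the eigenvalues stay in $[1/K,K]$. So $\Vert M\Vert,\Vert M^{-1}\Vert\le\sqrt K$ throughout. Write the derivative as $\dot M=ZM$, with $Z$ lower triangular. Then $\dot\Theta=M^{\top}(Z+Z^{\top})M$, which gives
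$$\Vert Z\Vert_F\le\Vert Z+Z^{\top}\Vert_F\le K\Vert\dot\Theta\Vert_F .$$
The derivative of $\mathrm{diag}(M)M$ is $\mathrm{diag}(Z)\,\mathrm{diag}(M)M+\mathrm{diag}(M)ZM$. Its Frobenius norm is at most $2K^2\Vert\dot\Theta\Vert_F$. Integrate, and use $\Vert\Theta-\Theta'\Vert_F\le2\sqrt K\Vert B-B'\Vert_F$. ∎

For an integer $h\ge1$, call two orderings *$h$-equivalent* if they agree on every pair at distance at most $2h$. Equivalent orderings have the same values $u_e^\pi$. We compare their vectors $Y^\pi$ by polynomial approximation of the inverse, as in Demko et al. (1984).

**Lemma 3** *There are at most $(Kd+1)^{2hN}$ equivalence classes. On $\mathcal K$, equivalent orderings satisfy*
$$\Vert Y^\pi-Y^{\pi'}\Vert\le2K^3(1-K^{-2})^h\sqrt N .$$

**Proof.** A class is an acyclic orientation of the graph that joins vertices at distance at most $2h$. An acyclic orientation is determined by its in-degrees, as one sees by repeatedly removing a source. Each in-degree takes at most $(Kd+1)^{2h}$ values. This proves the count.

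Fix $b$, and let $T$ be its set of successors. In the vector $\Theta_{\cdot b}-\Theta_{\cdot T}\Theta_{TT}^{-1}\Theta_{Tb}$, replace $\Theta_{TT}^{-1}$ by
$$K^{-1}\sum_{j<h}(\mathrm{Id}-\Theta_{TT}/K)^j .$$
The vector moves by at most $K^3(1-K^{-2})^h$. Nonzero entries of $\Theta$ join vertices at distance at most two. So the new vector depends on $T$ only through its vertices within distance $2h$ of $b$, and is the same for $\pi$ and $\pi'$. Sum the squared errors over $b$. ∎

Define the total mass of the weak entries by
$$W_\pi(t)=\sum_eu_e^\pi\,1\big[|Y_e^\pi|\le t\sqrt{u_e^\pi}\big].$$

**Lemma 4** *For $\delta\in(0,1)$ there are $t,C>0$, depending only on $K$ and $\delta$, such that $d\ge C$ implies*
$$P\big(\mathcal K,\ \max_\pi W_\pi(t)>\delta N\big)\le2\delta .$$

**Proof.** Let $\mathcal K'=\mathcal K\cap\{\sum_eB_e^4\le K\sigma^4s/\delta\}$. By Markov's inequality, $P(\mathcal K\setminus\mathcal K')\le\delta$. We may therefore assume that $P(\mathcal K')>\delta$.

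Fix $\pi$. By (A2),
$$\sum_eu_e^\pi\le\sigma^2s+\sigma^4\sum_b\binom{|\mathrm{pa}(b)|}{2}\le N+KN/2\le KN .$$
By Lemma 1, for small $t$ and large $d$ we have $E[1_{\mathcal K}W_\pi(2t)]\le\delta^2N/4$. Hence the event
$$\mathcal G=\mathcal K'\cap\{W_\pi(2t)\le\delta N/2\}$$
has probability at least $\delta/2$.

Choose $h$ so that the bound in Lemma 3 is at most $\frac t2\sqrt{\delta N/2}$. Let $\mathcal B$ be the event that $\mathcal K'$ holds and some $\pi'$ equivalent to $\pi$ has $W_{\pi'}(t)>\delta N$.

Take $B\in\mathcal G$ and $B'\in\mathcal B$, with such an ordering $\pi'$. Pairs of total mass at least $\delta N/2$ satisfy both $|Y_e^\pi(B)|>2t\sqrt{u_e^\pi}$ and $|Y_e^{\pi'}(B')|\le t\sqrt{u_e^\pi}$. Consequently
$$\Vert Y^\pi(B)-Y^{\pi'}(B')\Vert\ge t\sqrt{\delta N/2}.$$
Lemmas 2 and 3 now give $\Vert B-B'\Vert_F^2\ge c_1N=c_1\sigma^2s$, with $c_1=t^2\delta/(128K^6)$.

Suppose $B$ and $B'$ differ in $j$ weights. By Cauchy–Schwarz and the definition of $\mathcal K'$,
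$$\Vert B-B'\Vert_F^2\le\Big(j\sum_e(B_e-B'_e)^4\Big)^{1/2}\le4\sigma^2\sqrt{Kjs/\delta}.$$
Thus $j\ge c_2s$, with $c_2=c_1^2\delta/(16K)$. By (F2), $P(\mathcal B)\le(2/\delta)e^{-c_2^2s}$.

Summing over the equivalence classes gives at most
$$\frac2\delta\exp\big\{N\big(2h\log(Kd+1)-c_2^2d\big)\big\},$$
which is at most $\delta$ for large $d$. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $\delta=\varepsilon^2/64$. Work on the event that $\mathcal K$ holds and $W_\pi(t)\le\delta N$ for all $\pi$. Set $c=\delta t^2/K^4$, which is at most $\delta$.

Let $\pi$ be a topological order of $H$, and let $O_b$ be the set of predecessors of $b$. All variances below are computed under $\Sigma$. Since $\prod_bv(b\mid O_b)=\det\Sigma=1$,
$$N\ell_0(H)=\sum_b\log\frac{v(b\mid\mathrm{pa}_H(b))}{v(b\mid O_b)}.$$
In the regression of $X_b$ on $X_{O_b}$, the coefficient of $X_a$ is $-Y_{ab}^\pi\,v(b\mid O_b)$. Its magnitude is at least $|Y_{ab}^\pi|/K$. As $\Sigma\succeq\mathrm{Id}/K$, forcing the coefficients outside $\mathrm{pa}_H(b)$ to vanish raises the residual variance by at least
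$$K^{-3}\sum_{a\in O_b\setminus\mathrm{pa}_H(b)}(Y_{ab}^\pi)^2 .$$
Also, $\log(x/y)\ge(x-y)/K$ for $0<y\le x\le K$. Summing over the pairs that are not adjacent in $H$, we get
$$N\ell_0(H)\ge K^{-4}\sum_{e\notin H}(Y_e^\pi)^2\ge K^{-4}t^2\Big(\sum_{e\notin H}u_e^\pi-\delta N\Big).$$
So $\ell_0(H)\le c$ implies
$$\sum_{e\notin H}u_e^\pi\le2\delta N. \tag{4}$$
Each true edge has $u_e^\pi\ge\sigma^2$. At most $2\delta s$ true edges are therefore missing, which proves (a).

For (b), let $f_b$ count the true parents of $b$ that come after $b$ in $\pi$. Each pair $e$ of such parents has $b$ counted in $n_e^\pi$. Suppose that $\sum_bf_b\ge\varepsilon s/2$. For $d\ge4/\varepsilon$, convexity gives
$$\sigma^4\sum_en_e^\pi\ge\sigma^4\sum_b\binom{f_b}2\ge\frac{\varepsilon^2N}{16}=4\delta N .$$
Pairs adjacent in $H$ contribute at most $\sigma^4\chi|H|\le\delta N$ to the left side. The other pairs contribute at most $2\delta N$, by (4). This is a contradiction.

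Hence fewer than $\varepsilon s/2$ true edges are reversed by $\pi$. Together with the bound $2\delta s$ on missing edges, this proves (b). ∎

### A.3 Power and Optimality

**Proof of Theorem 3.** Apply Theorem 2 with $\varepsilon'=\min(\varepsilon/2,q/8)$, and call its small constant $c'$.

We have $n_k\le(eN/k)^k$ and $\log N\le k\log(eN/k)$. So (2) gives $4r+2\gamma\le c'$ when $C$ is large and $c$ is small. Since $N\ge d\ge C$, we may also assume that $P(\mathcal A)\ge1-\varepsilon/2$.

Because $\mathrm{Cov}(X)\succeq\Sigma$, we have $\ell_0(H)\le\ell(H)$. Also $\ell(G)\le\gamma$. On $\mathcal A$, every plausible $H$ therefore satisfies
$$\ell_0(H)\le\ell(G)+4r+\gamma\le c'.$$
On the event of Theorem 2, it follows that $|G\setminus H|\le\varepsilon's$. In directed mode this uses $\chi|H|\le\chi kN\le c'd^2N$.

The true DAG is plausible, so the initial set $R$ has at most $s$ edges. At least $(1-\varepsilon')s$ of them are true. For every plausible $H$,
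$$|R\setminus H|\le|R\setminus G|+|G\setminus H|\le2\varepsilon's\le q|R|/2 .$$
Step 2 thus removes nothing. ∎

**Proof of Proposition 1.** Compare the joint law of the network and the data with the law under which the data are standard Gaussian and independent of the network. Their Kullback–Leibler divergence is $\frac m2E\Vert B\Vert_F^2=mN/4$.

Success implies $|R|\le2s$ and $|R\cap G|\ge s/2$, where $s=kN/2$. Any $j$ specified pairs are all edges with probability at most $(2k/N)^j$. Under the second law, success therefore has probability at most $2^{2s}(2k/N)^{s/2}=(32k/N)^{s/2}$. The data-processing inequality gives
$$\frac{mN}4\ge\frac s4\log\frac N{32k}-\log2,$$
which implies the stated bound.

For $k\ge\log N$, Chernoff's bound shows that all degrees are at most $6k$ with probability tending to one. Then $\Vert B\Vert=O(1)$ with probability tending to one, by (F4). Finally, $A^{-1}=\mathrm{Id}+B$. ∎

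**Proof of Theorem 4.** Suppose $r_0<1$. By (F4), with probability at least $1-q/(2N)$,
$$(1-r_0)^2\hat\Theta\preceq\Theta\preceq(1+r_0)^2\hat\Theta ,$$
where $\Theta$ is the true precision matrix in the same units as $\hat\Theta$. This event does not depend on the units. On it, $\Vert\Theta-\hat\Theta\Vert\le w$ and $\Vert\Theta-\mathrm{Id}\Vert\le u$ in the units of step 2.

Suppose $u\le1/2$. Fix a topological order of $G$ and a vertex $b$, with successor set $T$. Every earlier non-parent $a$ satisfies $\Theta_{ab}=\Theta_{aT}\Theta_{TT}^{-1}\Theta_{Tb}$. The vector of these entries has norm at most $u\cdot2\cdot u$. Therefore
$$\sum_{e\notin G}\hat\Theta_e^2\le N(2u^2+w)^2 .$$
By step 4, at most $qj/2$ of the $j$ reported pairs are false. This proves FDR control.

For power, the sample size ensures $r_0\le\beta^2$. In unit-noise units, $\Theta=\mathrm{Id}-B-B^{\top}+B^{\top}B$ has diagonal $1+O(\beta^2)$. On the same event, the rescaled estimate thus satisfies
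$$\Vert\hat\Theta-(\mathrm{Id}-B-B^{\top})\Vert=O(\beta^2),\qquad u=O(\beta),\qquad w=O(\beta^2),$$
with absolute constants.

Put $\tau=\beta/(2K\sqrt d)$. The number of entries with error above $\tau$ is $O(N\beta^4/\tau^2)=O(K^2\beta^2s)$, which is at most $\varepsilon s$ for small $\beta_0$. So the $j_0$ pairs with $|\hat\Theta_e|\ge\tau$ include at least $(1-2\varepsilon)s$ true edges. Then $j_0\rho_{j_0}^2\ge\beta^2N/(8K^2)$. For small $\beta_0$ this exceeds the threshold in step 4, which is $O(N\beta^4/q)$. All $j_0$ pairs are reported. ∎

### A.4 Almost Every Single Edge Can Be Cancelled

Random subset sums are exponentially dense (Lueker, 1998). Partial covariances are not additive in the conditioning set, so we need a geometric substitute for that fact.

**Lemma 5** *For $\Delta,\delta\in(0,1)$ there are $c,n_0>0$ with the following property. Let $v_1,\dots,v_n$, with $n\ge n_0$, lie in a Euclidean unit ball at pairwise distances at least $\Delta$. For a standard Gaussian vector $g$,*
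$$P\big(\min_i|\langle g,v_i\rangle|\le n^{-c}\big)\ge1-\delta .$$

**Proof.** Put $\Lambda=2/\sqrt\delta$ and $Q=4(\Lambda+1)/\Delta$. Choose $\eta>0$ so small that, on $[-Q,Q]^2$, every standard bivariate normal density with correlation at most $16\eta/\Delta^2$ in magnitude is at most $1+\delta/4$ times the product of its marginals.

We maintain an index set $I$ and a subspace $U$, starting from all indices and $U=\{0\}$. Let $w_i$ be the projection of $v_i$ onto $U^\perp$. If some $i\in I$ has $|\langle w_i,w_j\rangle|>\eta$ for at least $\sqrt{|I|}$ other indices $j\in I$, replace $I$ by those indices and add $w_i$ to $U$. Each surviving $\Vert w_j\Vert^2$ then falls by more than $\eta^2$. The process stops within $\eta^{-2}$ rounds, with $|I|\ge n^{4c}$, where $4c=2^{-1/\eta^2}$.

Now greedily select at least $n^{2c}/2$ indices whose residuals have pairwise inner products at most $\eta$ in magnitude. Those with $\Vert w_i\Vert<\Delta/4$ have $\Delta/2$-separated projections onto $U$. There are at most $(1+4/\Delta)^{1/\eta^2}$ of them. After discarding them, at least $n^{2c}/4$ indices remain for large $n$.

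Write $\langle g,v_i\rangle=\mu_i+\langle g,w_i\rangle$. Since $E\mu_i^2\le1$, with probability at least $1-\delta/2$ at least half of the remaining indices have $|\mu_i|\le\Lambda$. Condition on a projection of $g$ onto $U$ for which this holds. Let $Z$ count those indices that also have $|\langle g,v_i\rangle|\le n^{-c}$.

Each counted event places the standard normal variable $\langle g,w_i\rangle/\Vert w_i\Vert$ in an interval of length at least $2n^{-c}$ inside $[-Q,Q]$. So $EZ$ is at least a constant times $n^c$. These normal variables have correlations at most $16\eta/\Delta^2$ in magnitude, so
$$\mathrm{Var}\,Z\le EZ+\tfrac\delta4(EZ)^2 .$$
Chebyshev's inequality gives $P(Z=0)\le\delta/2$ for large $n$. ∎

Now consider one module from Theorem 5, with vertices $1,\dots,D$ in topological order. Define vectors
$$x_b=\sum_{j\in\mathrm{pa}(b)}B_{bj}x_j+\xi_b$$
and let $\Gamma$ be their Gram matrix. We treat two cases together.

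- In the *population case*, the $\xi_b$ are fixed orthonormal vectors, and $\Gamma$ is the covariance matrix.
- In the *sample case*, they are independent $N(0,\mathrm{Id}_\nu/\nu)$ vectors with $\nu=m-1\ge16D$. Given $B$, the matrix $\Gamma$ then has the law of the sample covariance.

Let $\mathcal F_b$ be generated by the incoming weights and noise vectors of vertices $1,\dots,b$.

**Lemma 6** *Fix an integer $L\ge288\theta^2$, and let $D\ge L$. Divide the vertices into $L$ consecutive blocks, with sizes between $D/(2L)$ and $2D/L$. There are $K,c,C$, depending only on $\theta$ and $L$, such that with probability at least $1-Ce^{-cD}$ the spectrum of $\Gamma$ lies in $[1/K,K]$ and $\Vert B_{II}\Vert\le1/4$ for every block $I$.*

**Proof.** By (F4), with the stated probability, $\Vert B\Vert\le3\theta$, each $\Vert B_{II}\Vert\le3\theta\sqrt{2/L}\le1/4$, and the Gram matrix $\Xi$ of the $\xi_b$ has spectrum in $[1/4,4]$.

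Let $B_0$ be the block-diagonal part of $B$. The matrix $Z=(\mathrm{Id}-B_0)^{-1}(B-B_0)$ has bounded norm and satisfies $Z^L=0$. Hence $A^{-1}=\sum_{j<L}Z^j(\mathrm{Id}-B_0)^{-1}$ has bounded norm. Finally, $\Gamma=A^{-1}\Xi A^{-\top}$. ∎

Call a set $F$ of true arrows *$\rho$-stable* if the following holds for every $a\to b$ in $F$: given any subset of the other $F$-children of $a$, the partial correlation of $a,b$ computed from $\Gamma$ exceeds $\rho$ in magnitude.

**Lemma 7** *For $\theta>0$ and $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. For any DAG on $D\ge C$ vertices, in either case, with probability at least $1-\varepsilon$ every $e^{-cD}$-stable set has fewer than $\varepsilon D^2$ edges.*

**Proof.** Fix an integer $L\ge\max(288\theta^2,24/\varepsilon^4)$ and put $\eta=\varepsilon^4/(12L)$. Take the blocks and $K$ from Lemma 6, and call its event $\mathcal E$. Let $\mathcal K_b\in\mathcal F_b$ be the event that the Gram matrix of $x_1,\dots,x_b$ has spectrum in $[1/K,K]$. The event $\mathcal E$ implies every $\mathcal K_b$. All constants below depend only on $\theta$ and $\varepsilon$.

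Fix $a<b$. For $S\subseteq\{1,\dots,b-1\}\setminus\{a\}$, let $y_S=\Gamma_{SS}^{-1}\Gamma_{Sa}$, extended by zeros. Let $x_a^S=x_a-\sum_iy_S(i)x_i$ be the residual, and put $z_S(i)=\langle x_i,x_a^S\rangle$ for $i<b$. The partial covariance of $a$ and $b$ given $S$ is
$$\Gamma_{ab\mid S}=\sum_{j\in\mathrm{pa}(b)}B_{bj}z_S(j)+\langle\xi_b,x_a^S\rangle .$$
The last term vanishes in the population case. Given $\mathcal F_{b-1}$, we can therefore write
$$\Gamma_{ab\mid S}=D^{-1/2}\langle g,v_S\rangle \tag{5}$$
with one standard Gaussian vector $g$ for all $S$. On $\mathcal K_{b-1}$,
$$\Vert v_S\Vert^2\le\theta^2K^2+K,\qquad\Vert v_S-v_{S'}\Vert\ge\theta\,\Vert\Gamma_{\mathrm{pa}(b),\cdot}(y_S-y_{S'})\Vert. \tag{6}$$

*Step 1: most edges are regular.* Call $a\to b$ *regular* if $\lambda\le\sqrt D\,|\Gamma_{ab}|\le1/\lambda$. For a true edge, $\Vert v_\emptyset\Vert\ge\theta\Gamma_{aa}\ge\theta/K$ on $\mathcal K_{b-1}$. By (5) and (6), the probability that $\mathcal E$ holds and the edge is irregular is $O(\lambda)$. By Markov's inequality, we can fix $\lambda$ so that, outside an event of probability $\varepsilon/2$, at most $\varepsilon^4D^2/8$ edges are irregular on $\mathcal E$.

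*Step 2: common parents give injectivity.* For a block $I$ and a vertex $b$ after it, let $U(I,b)$ consist of the $i\in I$ that share with $b$ at least $\eta D$ parents preceding $I$. We claim that there are $\kappa,\tau>0$ such that
$$\Vert\Gamma_{\mathrm{pa}(b),I}\,y\Vert\ge\tau\Vert y\Vert\quad\text{for all }y\text{ supported on at most }\kappa D\text{ elements of }U(I,b). \tag{7}$$
More precisely, the probability that $\mathcal E$ holds and (7) fails for some $I,b$ is at most $LD\,2^{-\eta D/12}$.

Let $O$ be the set of vertices preceding $I$. Fix a unit vector $y$ supported in $U(I,b)$. With $w=(\mathrm{Id}-B_{II})^{-\top}y$ and $\phi=B_{IO}^{\top}w$,
$$\sum_{i\in I}y_ix_i=\sum_{j\in O}\phi_jx_j+\sum_{i\in I}w_i\xi_i .$$
Condition on $\mathcal F_{\max O}$, on $B_{II}$ and on the noise vectors in $I$, where $\mathcal K_{\max O}$ holds and $\Vert B_{II}\Vert\le1/4$. Then $\Vert w-y\Vert\le1/3$. The $\phi_j$ are independent centered Gaussians with variances $\theta^2f_j/D$, where
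$$f_j=\sum_{i\in I\cap\mathrm{ch}(j)}w_i^2\le2,\qquad\sum_{j\in O\cap\mathrm{pa}(b)}f_j\ge\tfrac49\eta D .$$
So the set $Q=\{j\in O\cap\mathrm{pa}(b):f_j\ge\eta/9\}$ has at least $\eta D/6$ elements.

Condition also on the $\phi_j$ outside $Q$. Then $\Gamma_{QI}y$ equals $\Gamma_{QQ}\phi_Q$ plus a fixed vector. It can have norm at most $2\tau$ only if $\phi_Q$ lies in a fixed ball of radius $2K\tau$. Each coordinate of $\phi_Q$ has density $O(\sqrt D)$, and the ball has volume at most $(2K\tau\sqrt{2\pi e/|Q|})^{|Q|}$. For a small constant $\tau$, the probability is at most $2^{-\eta D/6}$.

The unit vectors in (7) have a $\tau/K$-net of size at most $(3eK/(\kappa\tau))^{\kappa D}$. This is at most $2^{\eta D/12}$ for small $\kappa$. A union bound, together with $\Vert\Gamma\Vert\le K$, proves the claim.

*Step 3: many conditioning sets give a cancellation.* Fix $a$, a block $I$ and a nonempty set $J\subseteq I\cap\mathrm{ch}(a)$. Call a vertex $b$ after $I$ *exposed* to $(a,J)$ if:

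- $\mathcal K_{b-1}$ holds, and (7) holds for $I,b$;
- every edge $a\to i$ with $i\in J$ is regular;
- the set $J'=J\cap U(I,b)$ has at least $\eta D$ elements.

Exposure is determined by $\mathcal F_{b-1}$. Suppose $b$ is exposed, and put
$$n=\big\lfloor D\min\{\kappa/2,\ \eta\lambda^4/(64K^4)\}\big\rfloor .$$
For an $n$-element set $S\subseteq J'$, regularity gives $\Vert z_S-z_\emptyset\Vert^2\le K^4n/(\lambda^2D)$. Define
$$Z(S)=\{i\in J':|z_S(i)|<\lambda/(2\sqrt D)\}.$$
At each element of $Z(S)$, the vectors $z_S$ and $z_\emptyset$ differ by at least $\lambda/(2\sqrt D)$. Hence $|Z(S)|\le4K^4n/\lambda^4\le|J'|/16$.

A uniform $n$-element subset of $J'$ has at least half of its elements in $Z(S)$ with probability at most $2^n16^{-n/2}=2^{-n}$. We can therefore choose $2^n$ sets in succession so that each new set $S'$ has more than $n/2$ elements outside $Z(S)$, for every earlier $S$. Since $z_{S'}$ vanishes on $S'$,
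$$K\Vert y_S-y_{S'}\Vert\ge\Vert z_S-z_{S'}\Vert\ge\lambda\sqrt{n/(8D)} .$$
The vector $y_S-y_{S'}$ has at most $2n\le\kappa D$ nonzero entries. By (6) and (7), the $2^n$ vectors $v_S$ are bounded and pairwise separated by a positive constant.

Rescale them to the unit ball and apply Lemma 5 with $\delta=8^{-1/\eta}$. For some $c_1>0$ and all large $D$, every exposed $b$ satisfies
$$P\Big(\min_{S\subseteq J}|\Gamma_{ab\mid S}|>e^{-c_1D}\ \Big|\ \mathcal F_{b-1}\Big)\le\delta .$$
Say that $b$ *escapes* if it is exposed and this minimum exceeds $e^{-c_1D}$. Escape is determined by $\mathcal F_b$. By successive conditioning and a union bound over sets of vertices, the probability that at least $\eta D$ vertices escape is at most $2^D\delta^{\eta D}=4^{-D}$.

There are at most $D2^D$ choices of $(a,J)$. So, except with probability $D2^{-D}$, fewer than $\eta D$ vertices escape for every choice.

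*Step 4: counting four-cycles.* For large $D$, the event $\mathcal E$ and the conclusions of Steps 1–3 hold together with probability at least $1-\varepsilon$. Work on this event, and let $F$ be any set of at least $\varepsilon D^2$ true arrows, with adjacency matrix $M$.

Consider the quadruples $(a,j,i,b)$, repetitions allowed, for which $a\to i$, $a\to b$, $j\to i$ and $j\to b$ all lie in $F$. Their number is
$$\mathrm{tr}\big((M^{\top}M)^2\big)\ge\Vert M\Vert^4\ge(|F|/D)^4\ge\varepsilon^4D^4 .$$
At most $6D^4/L\le\varepsilon^4D^4/4$ have two of $j,i,b$ in the same block. At most $\varepsilon^4D^4/4$ have $a\to i$ or $a\to b$ irregular. By symmetry, half of the rest have $i<b$. This leaves at least $3\eta LD^4$ quadruples. So some vertex $a$ and block $I$ account for at least $3\eta D^3$ of them, with $i\in I$, $j$ before $I$ and $b$ after $I$.

Let $J$ be the set of $i\in I$ for which $a\to i$ is a regular edge of $F$. At least $\eta D$ vertices $b$ each occur with at least $2\eta D^2$ pairs $(j,i)$. For each such $b$, at least $\eta D$ vertices $i\in J$ each occur with at least $\eta D$ vertices $j$.

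Thus at least $\eta D$ of the $F$-children of $a$ are exposed to $(a,J)$, and one of them does not escape. Its partial correlation with $a$, given some $S\subseteq J$, is at most $Ke^{-c_1D}$ in magnitude. For $c=c_1/2$ and large $D$, the set $F$ is not $e^{-cD}$-stable. ∎

**Proof of Theorem 5.** Apply Lemma 7 with $\varepsilon'=p\varepsilon/4$, and call its exponent $c_0$. In each module, the largest $e^{-c_0D}$-stable set has expected size at most $2\varepsilon'D^2$. The total over all modules is at most $2\varepsilon'ND\le\varepsilon s/2$. Take $c\le c_0$.

(a) For either test, a p-value at most $1/2$ forces the sample partial correlation to have magnitude at least $1/(2\sqrt m)$. This exceeds $e^{-c_0D}$ when $m\le e^{cD}$ and $D$ is large. By (P), the true edges retained in each module form a stable set in the sample case. This proves (a).

(b) Consider the true edges whose population partial correlations exceed $e^{-c_0D}$ in magnitude for all conditioning sets within their module. They form stable sets, so their expected number is at most $\varepsilon s/2$.

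Fix the weights, and let $P$ be the law of $X$. Any other true edge $\{a,b\}$ has a partial correlation $\rho$ with $|\rho|\le e^{-c_0D}$, given some set $S$ in its module. Factor the law of that module in the order $S,a,b$, followed by the remaining vertices. Replace the law of $X_b$ given $(X_S,X_a)$ by its law given $X_S$, and keep all other factors and modules.

The resulting Gaussian law $P'$ is Markov to a DAG of in-degree at most $D-1$ in which $a,b$ are not adjacent. Faithful parameters are dense in that model (Spirtes et al., 2001), and the law of $m$ observations is continuous in total variation. So $P'(p_{ab}\le\alpha)\le\alpha$. Moreover,
$$\mathrm{KL}(P\,\Vert\,P')=-\tfrac12\log(1-\rho^2)\le\rho^2 .$$
By Pinsker's inequality, $P(p_{ab}\le\alpha)\le\alpha+\sqrt{m\rho^2/2}\le\alpha+\varepsilon/2$ for large $D$. Summing over edges and averaging over the weights proves (b).

(c) Here $pD\le d\le D$, so (A2) and (A3) hold with $K$ depending only on $p$ and $\theta$. After enlarging $K$, Lemma 6 and a union bound over modules give $P(\mathcal K)\ge1-\varepsilon/2$, provided that $N\le e^{cD}$ with $c$ small and $D$ large. Apply Theorem 3 with $\varepsilon/2$. ∎

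## Appendix B. Standard Results Used in the Proofs

**(F1)** Chernoff's bound gives $P(|\log(\chi_\nu^2/\nu)|>r)\le2\exp\{-\nu(r-1+e^{-r})/2\}$.

**(F2)** If two events in a product of $s$ probability spaces are at Hamming distance at least $j$, the product of their probabilities is at most $e^{-j^2/s}$. This follows by applying both tails of McDiarmid's (1989) inequality to the distance from one event.

**(F3)** If independent real variables have densities at most $K$, every linear combination with a unit coefficient vector has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015, Theorem 1.2).

**(F4)** A $\nu\times n$ standard Gaussian matrix with $\nu\ge n$ has all singular values within $\sqrt n+x$ of $\sqrt\nu$, except with probability $2e^{-x^2/2}$. An $n\times n$ matrix of independent centered Gaussians with variances at most one has expected norm at most $2\sqrt n$. Its norm exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (see Davidson and Szarek, 2001). If also the variances in every row and column sum to at most $v$, its expected norm is $O(\sqrt v+\sqrt{\log n})$ (Bandeira and van Handel, 2016).
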